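# The Price of Averaging in Reweighted Stochastic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reweighted dual averaging learns a linear classifier by accumulating weighted $l_1$ and squared $l_2$ penalties, with weights chosen during the run. We determine, up to a logarithmic factor, how much any choice of these weights can achieve. We consider $T$ rounds of the hinge loss, inputs in $[-1,1]^d$, and unpenalized regret against an $l_1$-ball of constant radius. The horizon is known, and $d$ and $T$ exceed an absolute constant. The best worst-case regret of a deterministic reweighting rule has order $\min\{\sqrt{dT},T\}$. For randomized rules on sequences fixed in advance, it is $\min\{\sqrt{dT},T^{3/4}\}$. For randomized rules on i.i.d. data, it is $\min\{d^{1/4}\sqrt T,T^{3/5}\}$. The lower bounds allow the weights to be arbitrary functions of all observed data. If accumulated weights could also decrease, the same update would attain $O(\sqrt{T\log d})$. The upper bounds come from $l_1$ weights drawn once at random, followed in the i.i.d. case by a single reweighting step.

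*Keywords:* dual averaging, reweighting, linear SVMs, lower bounds, sparsity.

## 1. Introduction

A main reason to favour sparse classifiers is that they can be learned when features far outnumber observations. Jumutc and Suykens [1] pursue sparsity by combining Regularized Dual Averaging (RDA) [2] with iterative reweighting [3]. Each round contributes a penalty that is heavy on the currently small coordinates, and the next iterate is computed from the average of all penalties so far. Their regret bounds depend on the Euclidean norm of the subgradients, which can be $\sqrt d$ for bounded features. They leave the effect of averaging the weights to experiment.

There is a good reason to hope that reweighting removes this dependence on $d$. If a good classifier $u$ of bounded $l_1$-norm were known, quadratic weights proportional to $1/(|u^{(i)}|+1/d)$ would give regret $O(\sqrt T)$ in every dimension. Reweighting tries to learn weights of this kind along with the classifier. Under averaging, however, a penalty that has entered the sum stays there.

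In this paper we compute the cost of that restriction. The table gives the best possible worst-case hinge regret against an $l_1$-ball of constant radius. The notation $\tilde\Theta$ hides one factor $\log(dT)$ in the upper bound.

| Rule | Data | Regret |
|---|---|---|
| deterministic | any sequence | $\Theta(\min\{\sqrt{dT},\,T\})$ |
| randomized, $l_2$ weights only | sequence fixed in advance | $\Theta(\min\{\sqrt{dT},\,T\})$ |
| randomized | sequence fixed in advance | $\tilde\Theta(\min\{\sqrt{dT},\,T^{3/4}\})$ |
| randomized | i.i.d. | $\tilde\Theta(\min\{d^{1/4}\sqrt T,\,T^{3/5}\})$ |

The first row covers both reweighted RDA methods of [1], for every setting of their hyperparameters. The last two rows show that other weights do polynomially better in high dimension. They also show that no weights reach the rate $\sqrt{T\log d}$ of multiplicative updates [4].

Section 2 reviews earlier work. Section 3.1 defines reweighting rules, and Section 3.2 states the lower bounds. Sections 3.3 and 3.4 give the matching algorithm and its guarantees. Section 4 describes the hard distributions, and Section 5 concludes. All proofs are in the appendices.

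## 2. Related work

The gap between additive and multiplicative updates goes back to Kivinen, Warmuth and Auer [4], [5]. The closest lower bound to ours is due to Levy and Duchi [6, Theorem 4]. For every *fixed* quadratic regularizer, they construct linear losses with regret $\Omega(\min\{\sqrt{dT},T\})$ against the $l_1$-ball. Their regularizer may be non-diagonal, but it does not change with the data and has no $l_1$ part. Hazan et al. [7] prove a lower bound for the particular rule of AdaGrad [8]. Johnson et al. [9] rule out anytime optimality of fixed separable regularizers with decreasing coordinate-wise step sizes, on $l_p$-balls with $p>2$.

Our Theorem 1 extends the rate of [6] to all deterministic, data-dependent accumulations of diagonal $l_1$ and $l_2$ weights. Our main results, Theorems 2–4, show that this rate changes once random $l_1$ weights are allowed, and they identify the rates that replace it.

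Steinhardt, Wager and Liang [10] obtain logarithmic dependence on $d$ for soft-thresholded dual averaging, under statistical assumptions of the kind used for the lasso. Our upper bounds need no assumption on the design beyond bounded inputs.

Several ingredients come from elsewhere. Random $l_1$ weights appear in the randomized lasso [11], and exponential perturbations drawn once appear in [12]. We use Maurey's sampling argument for covering numbers, as in [13]. A target spread evenly over many coordinates is a standard obstacle to sparse approximation [14].

## 3. Reweighting rules

### 3.1. Problem statement

An observation $(x_t,y_t)\in[-1,1]^d\times\{\pm1\}$ enters only through $z_t=y_tx_t$, which we call an example. The loss is $f_t(w)=(1-\langle w,z_t\rangle)_+$. Its subgradient at $w_t$ is $-b_tz_t$, where $b_t=1$ if $\langle w_t,z_t\rangle<1$, $b_t=0$ if $\langle w_t,z_t\rangle>1$, and $b_t\in[0,1]$ at a tie. Put $s_t=\sum_{\tau\le t}b_\tau z_\tau$. We study the iterates $w_1=0$ and

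$$w_{t+1}=\arg\min_w\Big\{-\langle s_t,w\rangle+\sum_{i=1}^d\Big(\Lambda_t^{(i)}|w^{(i)}|+\tfrac12A_t^{(i)}(w^{(i)})^2\Big)\Big\}.$$

Entry-wise,

$$w_{t+1}^{(i)}=\operatorname{sign}(s_t^{(i)})\,\frac{(|s_t^{(i)}|-\Lambda_t^{(i)})_+}{A_t^{(i)}}.\tag{1}$$

A **reweighting rule** chooses $\Lambda_t\ge0$, $A_t>0$ and the value of $b_t$ at ties. These choices are measurable functions of $z_1,\dots,z_t$ and an independent random seed, and they may depend on $d$ and $T$. The only restriction is that the weights accumulate:

$$\Lambda_{t+1}^{(i)}\ge\Lambda_t^{(i)},\qquad A_{t+1}^{(i)}\ge A_t^{(i)}.\tag{2}$$

A rule is deterministic if it ignores the seed. The following methods are deterministic rules when run on one example per round, without early stopping or final truncation. Here $\Theta_\tau$ denotes the reweighting matrices of [1].

| Method | $\Lambda_t^{(i)}$ | $A_t^{(i)}$ |
|---|---|---|
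| Reweighted $l_1$-RDA [1] | $\lambda\sum_{\tau\le t}\Theta_\tau^{(ii)}+\gamma\rho\sqrt t$ | $\gamma\sqrt t$ |
| Reweighted $l_2$-RDA [1] | $0$ | $\lambda t+\sum_{\tau\le t}\Theta_\tau^{(ii)}$ |
| Diagonal adaptive $l_1$-RDA [8] | $\lambda t$ | $\eta^{-1}\big(\delta+(\sum_{\tau\le t}(b_\tau z_\tau^{(i)})^2)^{1/2}\big)$ |

We measure a rule by

$$\mathbf R_T(u)=\sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big),\qquad u\in\mathcal B=\{u:\|u\|_1\le6\}.$$

A larger constant radius changes only the constants.

The regret in [1] also charges the current penalty to both $w_t$ and $u$, and our lower bounds do not concern that quantity. It cannot be used to compare rules: a rule makes it non-positive simply by playing zero and using large $l_1$ weights. With $\rho=0$, $\gamma=\sqrt d$ and small $\lambda$, the bound in Theorem 1 of [1] gives $\mathbf R_T(u)=O(\sqrt{dT})$. We ask how far this can be lowered.

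Any obstacle must come from Eq.(2). Exponentiated gradient [4] plays

$$w_{t+1}^{(i)}=\frac{6\sinh(\eta s_t^{(i)})}{\sum_j\cosh(\eta s_t^{(j)})}$$

and has regret $O(\sqrt{T\log d})$ for a suitable $\eta$. Each entry has the sign of $s_t^{(i)}$, so this is an instance of Eq.(1) with $\Lambda_t=0$ and weights $A_t$ that are allowed to decrease.

### 3.2. Lower bounds

In the theorems, $c$ and $C$ are positive absolute constants. We have not optimized them.

**Theorem 1.** *Let $d,T\ge C$. Consider a reweighting rule that is deterministic, or that is randomized and has $\Lambda_t\equiv0$. Then there are a fixed sequence of examples and $u\in\mathcal B$ with*

$$\mathbb E\,\mathbf R_T(u)\ge c\min\{\sqrt{dT},\,T\}.$$

Constant weights attain this order. With $\Lambda=0$, the choice $A=\sqrt{dT}$ gives $O(\sqrt{dT})$ by Eq.(11) below, and a very large $A$ gives at most $T+1$. So no deterministic reweighting improves the worst-case order of plain dual averaging.

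The next two theorems apply to all rules.

**Theorem 2.** *Let $d,T\ge C$. For every reweighting rule there are a fixed sequence of examples and $u\in\mathcal B$ with*

$$\mathbb E\,\mathbf R_T(u)\ge c\min\{\sqrt{dT},\,T^{3/4}\}.$$

**Theorem 3.** *Let $d,T\ge C$. For every reweighting rule there are a distribution on $[-1,1]^d$ and $u\in\mathcal B$ such that, for i.i.d. examples,*

$$\mathbb E\,\mathbf R_T(u)\ge c\min\{d^{1/4}\sqrt T,\,T^{3/5}\}.$$

*Moreover, $u$ minimizes the expected loss over $\mathbb R^d$ and has $O(T^{2/5})$ non-zero entries.*

Theorem 3 concerns the stochastic setting of [1]. For $d\ge T^{2/5}$, the excess risk of the iterates, averaged over the run, is $\Omega(T^{-2/5})$ in the worst case. This holds even if unlimited computation is spent on the weights. Theorem 1 is proved in Appendix A, and Theorems 2 and 3 in Appendix B.

### 3.3. Randomly Weighted $l_1$-RDA Algorithm

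The matching method gives each coordinate its own random threshold. Most thresholds are high and a few are low, so a large group of similar features is represented by a few of its members. The quadratic weights change at most once, at round $n$.

**Algorithm 1: Randomly Weighted $l_1$-RDA**

**Data:** $T$, $n\le T$, $\Delta\ge0$, $A>0$.

1. Draw independent standard exponential variables $\eta_1,\dots,\eta_d$.
2. Set $\Lambda^{(i)}=\Delta(\ln d-\eta_i)_+$ and $A^{(i)}=A$ for all $i$. Set $s_0=w_1=0$.
3. For $t=1,\dots,T$:
   - Observe $z_t$ and set $s_t=s_{t-1}+b_tz_t$.
   - If $t=n<T$, find $\hat u\in\arg\min_{u\in\mathcal B}\sum_{\tau\le n}f_\tau(u)$ and reset $A^{(i)}=2A+\sqrt T/(|\hat u^{(i)}|+1/d)$.
   - Compute $w_{t+1}$ by Eq.(1).

The weights satisfy Eq.(2). Each round takes $O(d)$ operations. If $n<T$, the method also stores the first $n$ examples and solves one linear program.

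### 3.4. Analysis for the Randomly Weighted $l_1$-RDA method

**Theorem 4.** *Let $d,T\ge2$ and $\ell=\ln(2dT)$.*

*(i) Take $n=T$, $\Delta=21T^{3/4}$ and $A=T^{3/4}\ell$. For every sequence of examples fixed in advance and every $u\in\mathcal B$,*

$$\mathbb E\,\mathbf R_T(u)\le C\,T^{3/4}\ell.$$

*With probability at least $1-1/(dT)$, every iterate has at most $C\sqrt T\ell^2$ non-zero entries.*

*(ii) Take $n=\lceil\max\{T/\sqrt d,T^{4/5}\}\rceil$. If $d\le T^{2/5}$, take $\Delta=0$ and $A=\sqrt{dn}$. Otherwise take $\Delta$ and $A$ from (i) with $n$ in place of $T$. For i.i.d. examples and every $u\in\mathcal B$,*

$$\mathbb E\,\mathbf R_T(u)\le C\min\{d^{1/4}\sqrt T,\,T^{3/5}\}\,\ell.$$

Together with the constant-weight bound $O(\sqrt{dT})$, this matches Theorems 2 and 3 up to the factor $\ell$. For example, when $d=T$ every deterministic rule has linear worst-case regret, while random weights that never look at the data achieve $O(T^{3/4}\log T)$.

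The difficulty in the proof is that the subgradients depend on the random thresholds. Appendix C handles this by bounding the number of active coordinates at every value that $s_t$ could take.

## 4. Hard distributions

Theorems 2 and 3 use the same family. Fix integers $k\ge20$ and $n\ge k^2$ with $2k+1\le d$, and put

$$\varepsilon=n^{-1/2},\qquad R=\sqrt{kn},\qquad\beta=10^{-4}.$$

We use a coordinate $0$ and $k$ pairs of coordinates $(i,+)$, $(i,-)$. All other features are zero. For a vector $w$, write

$$v_i=w^{(i,+)}+w^{(i,-)},\qquad a_i=\tfrac12\big(w^{(i,+)}-w^{(i,-)}\big),$$

so that $w^{(i,\pm)}=v_i/2\pm a_i$. The distribution $P_0$ draws independent fair signs $\sigma_1,\dots,\sigma_k$ and, independently, one of two types.

- **Type I**, with probability $1-\beta$. Draw an independent sign $y$ with $\Pr(y=1)=2/3$. Set $z=yx$, where $x^{(i,\pm)}=\sigma_i$ and $x^{(0)}=\frac12(1-\varepsilon\sum_i\sigma_i)$.
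- **Type II**, with probability $\beta$. Draw an independent $r$ uniformly from $[0,1]$. Set $z^{(i,\pm)}=\pm r\sigma_i/2$ and $z^{(0)}=0$.

For $1\le j\le k$, the distribution $P_j$ is the same except that $\mathbb E\sigma_j=\varepsilon$ on type II. All examples lie in $[-1,1]^d$, because $k\varepsilon\le1$.

Informally, type I requires every sum $v_i$ to stay close to $\varepsilon$ despite the noise. If the quadratic weights are $O(R)$, this costs regret of order $R$ within $n$ rounds, however the thresholds are raised. If the weights are much larger, the rule cannot respond when one difference $a_j$ later has to move by a constant.

A fixed sequence can reveal $j$ at time $n\approx T/2$, and $k\approx\sqrt n$ then gives $T^{3/4}$. On i.i.d. data, $j$ stays hidden for $n=\varepsilon^{-2}$ rounds, and failing to use it costs about $\varepsilon T$. Setting $\varepsilon T\approx R$ and $n\approx k^2$ gives $T^{3/5}$.

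## 5. Conclusion

For the hinge loss with bounded inputs and $l_1$-bounded comparators, we have found the optimal regret of dual averaging with accumulated diagonal $l_1$ and $l_2$ weights, up to a logarithmic factor. In high dimension the exponents of $T$ are $1$ for deterministic rules, $3/4$ for randomized rules on fixed sequences, and $3/5$ for randomized rules on i.i.d. data. A method that reaches $1/2$ must allow accumulated weights to decrease or must depart from Eq.(1).

Our results concern regret over the whole run. They do not determine the best risk of the final iterate alone, and they do not cover non-diagonal weights or the Pegasos variant of [1].

## Appendix A

A zero example adds nothing to the regret, so we pad short sequences with zeros. We write $e_q$ for a standard basis vector. All lower bounds for fixed sequences use the following observation.

**Lemma 1.** *Let $\zeta\in\{\pm1\}$ satisfy $\zeta s_t^{(q)}\le0$, and let the next $m$ examples equal $\zeta e_q$. If $A_t^{(q)}\ge2m$ or $|s_t^{(q)}|\ge m$, the rule loses at least $m/2$ on these examples.*

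**Proof.** Each round increases $\zeta s^{(q)}$ by at most $1$. In the first case $\zeta w^{(q)}\le m/A_t^{(q)}\le1/2$ throughout, by Eqs.(1) and (2). In the second case $\zeta w^{(q)}\le0$ throughout. □

### Proof of Theorem 1

*Deterministic rules.* We may construct the sequence while simulating the rule. Let

$$k=\min\{\lfloor d/2\rfloor,T\},\qquad m=\lfloor\sqrt{kT}/8\rfloor,\qquad n=\lfloor T/2\rfloor.$$

Use $k$ pairs of coordinates, with sums $v_i$ as in Section 4. In round $t\le n$, present $z_t^{(i,\pm)}=\sigma_i$, where $\sigma_i=1$ if $v_i(w_t)<1/k$ and $\sigma_i=-1$ otherwise.

Every term $\sigma_iv_i(w_t)$ is less than $1/k$, so $b_t=1$. Any $u$ with all $v_i(u)=1/k$ has $\langle u,z_t\rangle\le1$. For such $u$,

$$f_t(w_t)-f_t(u)=\sum_i|v_i(w_t)-1/k|\ge0.\tag{3}$$

Suppose that after some round $t\le n$, a coordinate $q$ of one of the pairs has $A_t^{(q)}\ge2m$ or $|s_t^{(q)}|\ge m$. At the first such time, switch to the $m$ examples of Lemma 1. Give $u$ the value $\zeta$ at $q$, the value $1/k-\zeta$ at the partner of $q$, and the value $1/(2k)$ on the coordinates of the other pairs. Then $\|u\|_1\le3$, and $u$ has zero loss on the last $m$ examples. By Eq.(3) and Lemma 1, the regret is at least $m/2$.

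Suppose this never happens. Both coordinates of pair $i$ share an integer sum $s$, and $|s_{n-1}|<m$. Hence $\sigma_i=-1$ in at least $(n-1-m)/2\ge T/8$ of the rounds $t\le n-1$.

In each such round $v_i(w_t)\ge1/k$, so $s$ is positive and falls by one. Neither entry of the pair increases. Either both become zero, or one stays positive and falls by at least $1/(2m)$. Therefore

$$|v_i(w_t)-1/k|+|v_i(w_{t+1})-1/k|\ge\min\{1/k,\,1/(2m)\}.$$

Summing over $i$ and over these rounds, Eq.(3) gives regret at least

$$\frac{kT}{16}\min\Big\{\frac1k,\frac1{2m}\Big\}\ge\frac{\sqrt{kT}}{16}$$

against the vector whose $2k$ entries all equal $1/(2k)$.

*Randomized rules with $\Lambda_t\equiv0$.* Let $n=\lfloor T/4\rfloor$ and $m=\lfloor\frac12\min\{\sqrt{dT},T\}\rfloor$. Present the two examples $\mathbf 1,-\mathbf 1$ a total of $n$ times, followed by $m$ copies of $e_q$. Choose $q$ uniformly at random and take $u=e_q$.

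In the first $2n$ rounds, $s_t$ alternates between $\mathbf 1$ and $0$. Each pair of rounds costs $u$ exactly $2$ and costs the rule at least $2+\sum_i1/A_{2n}^{(i)}$. Since $q$ is independent of $A_{2n}$, Lemma 1 gives

$$\mathbb E\,\mathbf R_T(u)\ge\mathbb E\Big[\frac{nd}{A_{2n}^{(q)}}+\frac m2\mathbb 1\{A_{2n}^{(q)}\ge2m\}\Big]\ge\min\Big\{\frac{nd}{2m},\frac m2\Big\}.$$

This has the required order, and some fixed $q$ does at least as well as the average. □

## Appendix B

We use the notation of Section 4. Let $\mathcal E_j(w)$ be the expected loss of $w$ under $P_j$ minus its minimum over $\mathbb R^d$. Let $u_{j,\alpha}$ be the vector with $u^{(0)}=2$, all $v_i=\varepsilon$, $a_j=\alpha$, the other $a_i$ zero, and the unused coordinates zero. Its $l_1$-norm is at most $3+2|\alpha|$.

**Lemma 2.** *Every $u_{j,\alpha}$ with $|\alpha|\le1$ minimizes the risk under $P_0$. For $j\ge1$, the risk under $P_j$ is minimized by some $u_{j,\alpha}\in\mathcal B$. Moreover,*

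$$\mathcal E_0(w)\ge\tfrac17\|v-\varepsilon\mathbf 1\|_2+\tfrac\beta8\,\mathbb 1\{\|a\|_\infty>2\},\tag{4}$$

$$\mathcal E_j(w)\ge\tfrac17\|v-\varepsilon\mathbf 1\|_2+\tfrac{\beta\varepsilon}4\,\mathbb 1\{a_j\le\tfrac12\}\qquad(j\ge1).\tag{5}$$

**Proof.** *Type I.* Put $\nu=\langle w,x\rangle$. The loss averaged over $y$ is

$$\tfrac23(1-\nu)_++\tfrac13(1+\nu)_+\ge\tfrac23+\tfrac13|\nu-1|.$$

With $\theta=w^{(0)}/2-1$ and $c_i=v_i-\varepsilon-\varepsilon\theta$, we have $\nu-1=\theta+\sum_ic_i\sigma_i$. Khinchin's inequality [15] and the bound $\varepsilon\sqrt k\le1$ give

$$\mathbb E|\nu-1|\ge\sqrt{\tfrac12(\theta^2+\|c\|_2^2)}\ge\tfrac12(|\theta|+\|c\|_2)\ge\tfrac12\|v-\varepsilon\mathbf 1\|_2.$$

Every $u_{j,\alpha}$ has $\nu\equiv1$ and attains the risk $2/3$. Since $(1-\beta)/6\ge1/7$, this gives the first terms of Eqs.(4) and (5).

*Type II.* The loss averaged over $r$ is $h(\sum_ia_i\sigma_i)$, where

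$$h(\nu)=1-\nu/2\quad(\nu\le1),\qquad h(\nu)=1/(2\nu)\quad(\nu\ge1).$$

The function $h$ is convex. Under $P_0$, Jensen's inequality bounds the risk below by $\frac12(h(a_i)+h(-a_i))$ for each $i$. This is always at least $1$, and it is at least $9/8$ if $|a_i|\ge2$. The vectors $u_{j,\alpha}$ with $|\alpha|\le1$ have risk $1$.

Under $P_j$, the risk is at least

$$\varphi(a_j)=\tfrac{1+\varepsilon}2h(a_j)+\tfrac{1-\varepsilon}2h(-a_j),$$

with equality at $u_{j,\alpha}$. The convex function $\varphi$ is minimized at $\alpha=\sqrt{(1+\varepsilon)/(1-\varepsilon)}\le3/2$. It equals $1-\varepsilon a/2$ on $[-1,1]$. Hence $\varphi(a)-\min\varphi\ge\varepsilon/4$ for $a\le1/2$. □

Write

$$s_t^{(i,\pm)}=U_t^i\pm Q_t^i,$$

where $U$ collects the type I rounds and $Q$ the type II rounds. Put $\bar A_i=\max\{A_n^{(i,+)},A_n^{(i,-)}\}$ and $p=400^{-2}$. The main lemma says that moderate quadratic weights force large regret, whatever the thresholds do.

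**Lemma 3.** *For every $K\ge24/p$ there are $c_K>0$ and $k_K$ with the following property. If $k\ge k_K$, $n\ge k^2$, and a rule satisfies $P_0(\bar A_i>KR)\le p/4$ for all $i$, then*

$$\mathbb E_0\sum_{t=1}^n\mathcal E_0(w_t)\ge c_KR.$$

**Proof.** Set

$$\kappa=\Big(\frac p{96000K}\Big)^2,\qquad L=\lfloor\kappa k\rfloor,\qquad\delta=\frac{\sqrt L}{400},\qquad W=\frac{Kn}{\sqrt k}.$$

Take $k\ge1/\kappa$, so that $L\ge\kappa k/2$. Since $n\ge k^2$, we have $W\ge KR$. Let $I$ be a uniform index in $\{1,\dots,k\}$, independent of the run. By the *drift* of a process we mean the conditional mean of its next increment, given the seed, the past draws and $I$.

*Step 1: the drift is small.* For each of $U^i$, $Q^i$, $s^{(i,+)}$ and $s^{(i,-)}$, the increment in round $t$ has the form $\omega_t\sigma_{t,i}$. Here $|\omega_t|\le1$, and $\omega_t$ is the same for all $i$. Given the past, the signs $\sigma_{t,i}$ are orthonormal. By Bessel's inequality, the squares of the $k$ drifts sum to at most $1$. So the drift $\mu_t$ at index $I$ satisfies

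$$\mathbb E\mu_t^2\le1/k.\tag{6}$$

Applying Doob's inequality to the martingale part gives, for each sign,

$$\mathbb E\max_{t\le n}|s_t^{(I,\pm)}|\le n/\sqrt k+2\sqrt n\le3n/\sqrt k.\tag{7}$$

*Step 2: both sums of a pair often rise together.* Fix $t\le n-L$. Let $M$ and $M'$ be the martingale parts of $U^I_{t+L}-U^I_t$ and $Q^I_{t+L}-Q^I_t$. Let $D$ be the sum of the absolute drifts of both processes over these $L$ rounds.

On type I, at least one of the two labels gives a non-positive margin and hence $b=1$. An increment of $U^I$ therefore has conditional second moment at least $(1-\beta)/3\ge1/4$. By Eq.(6) and $k\ge20$,

$$L/5\le\mathbb EM^2\le L.$$

The Azuma–Hoeffding inequality gives $\Pr(|M|\ge x)\le2e^{-x^2/(2L)}$, so $\mathbb EM^4\le16L^2$. By Hölder's inequality,

$$\mathbb EM_+=\tfrac12\mathbb E|M|\ge\frac{(\mathbb EM^2)^{3/2}}{2(\mathbb EM^4)^{1/2}}\ge\frac{\sqrt L}{90}.$$

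Also $\mathbb E|M'|\le\sqrt{\beta L/4}=\sqrt L/200$, and $\mathbb ED\le2L/\sqrt k\le\sqrt L/900$.

Thus $Y=(M-|M'|-D)_+$ satisfies $\mathbb EY\ge\sqrt L/200$ and $\mathbb EY^2\le L$. The Paley–Zygmund inequality gives $\Pr(Y\ge\delta)\ge p$. Consequently, with probability at least $p$,

$$s_{t+L}^{(I,\pm)}-s_t^{(I,\pm)}\ge\delta\quad\text{for both signs.}\tag{8}$$

*Step 3: the weights can rarely cancel the rise.* Now draw $t$ uniformly from $\{1,\dots,n'\}$, independently of everything else, where $n'=\lfloor n/2\rfloor$. Note that $t+L+1\le n$. For either coordinate of pair $I$, define

$$V_\tau=\min\{\Lambda_\tau,2W\}+3\min\{A_\tau,W\}.$$

By Eq.(2), this sequence is non-decreasing. It lies in $[0,5W]$, so $\sum_{\tau\le n'}(V_{\tau+L}-V_\tau)\le5WL$. We exclude three events.

- $\bar A_I>KR$. This has probability at most $p/4$ by assumption.
- $\max_{\tau\le n}|s_\tau^{(I,\pm)}|>W$ for some sign. By Eq.(7), this has probability at most $6/K\le p/4$.
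- $V_{t+L}-V_t>\delta/2$ for some coordinate of the pair. By Markov's inequality and $n'\ge n/3$, this has probability at most $20WL/(n'\delta)\le24000K\sqrt\kappa=p/4$.

Let $G$ be the event that Eq.(8) holds and none of these three occurs. Then $\Pr(G)\ge p/4$.

*Step 4: the rise costs loss.* Put $\phi_i(w)=\sqrt k\,|v_i-\varepsilon|+\mathbb 1\{|a_i|>2\}$. We claim that on $G$,

$$\phi_I(w_{t+1})+\phi_I(w_{t+L+1})\ge\frac{\delta}{2K\sqrt n}.\tag{9}$$

The right side is at most $\sqrt k\,\varepsilon\le1$. We may therefore assume that $w_{t+1}$ has $|a_I|\le2$ and $0<v_I<2\varepsilon$. Both entries of the pair are then at most $3$, and at least one is positive.

Consider a positive entry $w$, and omit its coordinate index. We have $\Lambda_t<s_t\le W$, $\delta/2<W$ and $A_{t+L}\le KR\le W$. So neither truncation in $V$ is active at time $t$ or $t+L$. Using $s_t=\Lambda_t+A_tw$, we obtain

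$$s_{t+L}-\Lambda_{t+L}-A_{t+L}w\ \ge\ \delta-(V_{t+L}-V_t)\ \ge\ \delta/2.$$

By Eq.(1), this entry rises by at least $\delta/(2KR)$.

A non-positive entry cannot fall. Its negative part is $(-s-\Lambda)_+/A$, and none of $s$, $\Lambda$ and $A$ has decreased. Hence $v_I$ rises by at least $\delta/(2KR)$, which proves Eq.(9).

Finally, Eq.(4) and the Cauchy–Schwarz inequality give $\mathcal E_0(w)\ge\frac\beta{8k}\sum_i\phi_i(w)$. Taking expectations in Eq.(9),

$$2\,\mathbb E_0\sum_{\tau=1}^n\mathcal E_0(w_\tau)\ge n'\cdot\frac\beta8\cdot\frac p4\cdot\frac{\delta}{2K\sqrt n}.$$

Since $n'\ge n/3$ and $\delta\ge\sqrt{\kappa k/2}/400$, the lemma follows. □

### Proof of Theorem 2

Take $n=\lfloor T/2\rfloor$, $k=\min\{\lfloor(d-1)/2\rfloor,\lfloor\sqrt n\rfloor\}$ and $K=24/p$. Then $R$ has order $\min\{\sqrt{dT},T^{3/4}\}$. For large $C$ we have $k\ge\max\{k_K,32/p\}$. Draw the first $n$ examples from $P_0$.

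If the rule satisfies the hypothesis of Lemma 3, these rounds already give expected regret at least $c_KR$ against $u_{1,0}$.

Otherwise, some coordinate $q$ in some pair $j$ has $P_0(A_n^{(q)}>KR)>p/8$. Draw an independent fair sign $\zeta$ and append $m=\lfloor R\rfloor\le n$ copies of $\zeta e_q$. Take $u=u_{j,\alpha}$, with $\alpha\in\{\pm1\}$ chosen so that $u^{(q)}=\zeta+\varepsilon/2$.

By Lemma 2, the first $n$ rounds have non-negative expected regret. On the appended examples, $u$ loses at most $m\varepsilon/2$. With probability at least $p/16$, Lemma 1 applies and the rule loses at least $m/2$ on them. Since $\varepsilon\le1/k$,

$$\mathbb E\,\mathbf R_T(u)\ge m\Big(\frac p{32}-\frac\varepsilon2\Big)\ge\frac{mp}{64}.$$

In both cases, the sequence and the comparator are independent of the seed. Some fixed realization of them therefore gives the same lower bound. □

### Proof of Theorem 3

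Take $k=\min\{\lfloor(d-1)/2\rfloor,\lfloor T^{2/5}\rfloor\}$ and $n=\lceil T/\sqrt k\rceil$. Then

$$k^2\le n\le T/2,\qquad R\ge k^{1/4}\sqrt T,\qquad R/2\le\varepsilon T\le R.$$

Fix $K$ with $112/K=p^2/128$. Then fix $0<c_0<\min\{1,c_K\}$ with $16c_0/\beta\le p^2/128$, and take $C$ large enough that $k\ge k_K$. By Lemma 2, it suffices to derive a contradiction from

$$\mathbb E_j\sum_{t=1}^T\mathcal E_j(w_t)\le c_0R\qquad\text{for all }j=0,\dots,k.\tag{10}$$

*Step 1: the sum $Q^j$ grows slowly.* Fix $j\ge1$ and work under $P_j$. Define

$$\chi(\nu)=\mathbb E_r\big[r\,\mathbb 1\{r\nu<1\}\big]=-h'(\nu).$$

This function is non-increasing and $1$-Lipschitz, with values in $[0,1/2]$. Ties have probability zero on type II. Put $\nu'=\sum_{i\ne j}a_i\sigma_i$, with $a$ evaluated at $w_t$. The drift of $Q^j$ in round $t$ is

$$\frac\beta2\,\mathbb E_{\nu'}\Big[\frac{1+\varepsilon}2\chi(\nu'+a_j)-\frac{1-\varepsilon}2\chi(\nu'-a_j)\Big]\le\varepsilon+(-a_j)_+.$$

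Suppose $Q^j_{t-1}>0$. Then $s_{t-1}^{(j,+)}>s_{t-1}^{(j,-)}$, which rules out $w_t^{(j,+)}<0<w_t^{(j,-)}$. If $a_j<0$, the two entries are therefore both non-negative or both non-positive. By Eq.(5),

$$(-a_j)_+\le|v_j|\le\varepsilon+7\mathcal E_j(w_t).$$

Let $M_t$ be the martingale part of $Q^j_t$, and put $Q^*=\max_{0\le t\le T}Q_t^j$. Decomposing $Q^j_t$ at the last time it was non-positive gives

$$Q^*\le1+2\max_{t\le T}|M_t|+\sum_{t=1}^T\big(2\varepsilon+7\mathcal E_j(w_t)\big).$$

By Doob's inequality and Eq.(10),

$$\mathbb E_jQ^*\le1+4\sqrt T+2\varepsilon T+7R\le14R.$$

*Step 2: pair $j$ has moderate weights under $P_j$.* Suppose some round $t>n$ has $\mathcal E_j(w_t)<\beta\varepsilon/4$. Eq.(5) then gives $a_j>1/2$ and $|v_j|\le2\varepsilon\le1/2$. So $w_t^{(j,+)}\ge1/4$ and $w_t^{(j,-)}\le-1/4$. By Eqs.(1) and (2),

$$2Q^j_{t-1}=s_{t-1}^{(j,+)}-s_{t-1}^{(j,-)}\ge\bar A_j/4,$$

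and hence $\bar A_j\le8Q^*$.

If there is no such round, then $\sum_t\mathcal E_j(w_t)\ge\beta\varepsilon T/8\ge\beta R/16$. Applying Markov's inequality to the two cases,

$$P_j(\bar A_j>KR)\le\frac{112}K+\frac{16c_0}\beta\le\frac{p^2}{64}.$$

*Step 3: every pair has moderate weights under $P_0$.* The variable $\bar A_j$ depends only on the seed and the first $n$ draws. Let $Z$ be the likelihood ratio of $P_0$ to $P_j$ on these draws. Then

$$\mathbb E_jZ^2=\Big(1-\beta+\frac\beta{1-\varepsilon^2}\Big)^n\le(1-1/n)^{-n}\le4.$$

By the Cauchy–Schwarz inequality, for every $j\ge1$,

$$P_0(\bar A_j>KR)\le2\sqrt{P_j(\bar A_j>KR)}\le p/4.$$

Lemma 3 now applies. Since $\mathcal E_0\ge0$ and $c_0<c_K$, it contradicts Eq.(10) for $j=0$. □

## Appendix C

We begin with the standard potential bound. For fixed weights, define

$$\Psi(w)=\sum_i\Big(\Lambda^{(i)}|w^{(i)}|+\tfrac12A^{(i)}(w^{(i)})^2\Big),$$

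$$\Phi(s)=\sum_i\frac{(|s^{(i)}|-\Lambda^{(i)})_+^2}{2A^{(i)}},\qquad\Gamma(s)=\sum_{i:\,\Lambda^{(i)}\le|s^{(i)}|+1}\frac1{2A^{(i)}}.$$

The functions $\Phi$ and $\Psi$ are convex conjugates, so $\langle s,u\rangle-\Phi(s)\le\Psi(u)$. While these weights are in use, $w_t=\nabla\Phi(s_{t-1})$.

The $i$-th term of $\Phi$ has a $1/A^{(i)}$-Lipschitz derivative. It vanishes within distance $1$ of $s^{(i)}$ unless $i$ is counted in $\Gamma(s)$. Therefore

$$\Phi(s_t)\le\Phi(s_{t-1})+b_t\langle w_t,z_t\rangle+\Gamma(s_{t-1}).$$

Combine this with $f_t(w_t)-f_t(u)\le b_t\langle u-w_t,z_t\rangle$. Over rounds $t_0+1,\dots,t_1$ that use the same weights, we obtain

$$\sum_t\big(f_t(w_t)-f_t(u)\big)\le\langle s_{t_1}-s_{t_0},u\rangle-\Phi(s_{t_1})+\Phi(s_{t_0})+\sum_t\Gamma(s_{t-1}).\tag{11}$$

Let $N(s)=\#\{i:\Lambda^{(i)}\le|s^{(i)}|+1\}$ and $N^*=\max_{0\le t\le T}N(s_t)$.

**Lemma 4.** *In the setting of Theorem 4(i), $N^*\le2000\sqrt T\ell^2$ with probability at least $1-1/(dT)$.*

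**Proof.** *Step 1: a net that does not depend on the thresholds.* Every $s_t$ lies in

$$\mathcal Z=\Big\{\sum_{\tau\le T}b_\tau z_\tau:\ b\in[0,1]^T\Big\}.$$

Put $m=\lceil\sqrt T\ell\rceil$. Let $\mathcal N$ consist of all vectors $\frac Tm(\hat z_1+\dots+\hat z_m)$ with each $\hat z_l\in\{0,z_1,\dots,z_T\}$. Then $|\mathcal N|\le(T+1)^m$.

Given $s\in\mathcal Z$, draw the $\hat z_l$ independently, choosing $z_\tau$ with probability $b_\tau/T$ and $0$ otherwise. By Hoeffding's inequality, the resulting $\hat s$ has $\|\hat s-s\|_\infty>\Delta$ with probability at most $2d\exp(-m\Delta^2/(2T^2))<1$. So every $s\in\mathcal Z$ has some $\hat s\in\mathcal N$ with $\|\hat s-s\|_\infty\le\Delta$.

*Step 2: counting thresholds on the net.* The distribution function of a threshold is $F(x)=\min\{1,e^{x/\Delta}/d\}$ for $x\ge0$, and $F(x)=0$ for $x<0$. Hence, for all real $x$,

$$F(x+4\Delta)\le e^4\big(F(x)+1/d\big).$$

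For $\hat s\in\mathcal N$, put

$$X=\#\{i:\Lambda^{(i)}\le|\hat s^{(i)}|+2\Delta\},\qquad Y=\#\{i:\Lambda^{(i)}\le|\hat s^{(i)}|-2\Delta\}.$$

Then $\mathbb EX\le e^4(\mathbb EY+1)$. Both counts are sums of independent indicators, so $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$.

Let $H=m\ln(T+1)+\ell$, so that $1\le H\le3\sqrt T\ell^2$. Each of the inequalities $X\le2\mathbb EX+H$ and $\mathbb EY\le2Y+2H$ fails with probability at most $e^{-H}$. By a union bound, with probability at least $1-1/(dT)$, every $\hat s\in\mathcal N$ satisfies

$$X\le2e^4(2Y+2H+1)+H\le220Y+330H.$$

Work on this event. Let $s\in\mathcal Z$ be within $\Delta$ of $\hat s$. Then $N(s)\le X$, and every coordinate counted in $Y$ contributes at least $\Delta^2/(2A)$ to $\Phi(s)$. Thus

$$N(s)\le330H+440A\,\Phi(s)/\Delta^2\qquad\text{for all }s\in\mathcal Z.\tag{12}$$

*Step 3: bounding the potential.* For the hinge loss, $b_t\langle w_t,z_t\rangle\le1$. Since $\Gamma=N/(2A)$, the one-step bound on $\Phi$ gives $\Phi(s_t)\le T+TN^*/(2A)$. Substituting in Eq.(12) and using $\Delta^2=441T^{3/2}$,

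$$N^*\le330H+T^{1/4}\ell+N^*/2.$$

Hence $N^*\le660H+2T^{1/4}\ell\le2000\sqrt T\ell^2$. □

### Proof of Theorem 4

*(i)* The iterate $w_{t+1}$ has at most $N(s_t)$ non-zero entries, so Lemma 4 gives the sparsity claim. Since always $N^*\le d$, it also gives $\mathbb EN^*=O(\sqrt T\ell^2)$. By Eq.(11),

$$\mathbb E\,\mathbf R_T(u)\le\mathbb E\Psi(u)+\frac{T\,\mathbb EN^*}{2A}\le6\Delta\ln d+18A+\frac{T\,\mathbb EN^*}{2A}=O(T^{3/4}\ell).$$

*(ii)* Put $R=\min\{d^{1/4}\sqrt T,T^{3/5}\}$, so that $\sqrt T\le T/\sqrt n\le R$. Let $\Psi,\Phi,\Gamma$ refer to the initial weights. For both parameter choices,

$$\max_i\Lambda^{(i)}+A+\mathbb E\sum_{t\le n}\Gamma(s_{t-1})=O(R\ell).\tag{13}$$

For $\Delta=0$ this follows from $\Gamma\le d/(2A)$. Otherwise it follows from Lemma 4 with horizon $n$, applied conditionally on the examples. If $n=T$, Eq.(11) finishes the proof.

Suppose $n<T$, and let $\Psi',\Phi',\Gamma'$ refer to the weights set at round $n$. From their definition and $\|\hat u\|_1\le6$,

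$$\Phi'\le\frac\Phi2,\qquad\Gamma'\le\frac7{2\sqrt T},\qquad\Psi'(\hat u)\le6\max_i\Lambda^{(i)}+36A+3\sqrt T.$$

Apply Eq.(11) to the first $n$ rounds with comparator $u$, and to the remaining rounds with comparator $\hat u$. The sum of the two regrets is at most

$$\Big[\langle s_n,u-\hat u\rangle-\tfrac12\Phi(s_n)\Big]+\Big[\langle s_T,\hat u\rangle-\Phi'(s_T)\Big]+\sum_{t\le n}\Gamma(s_{t-1})+\tfrac72\sqrt T.$$

By conjugacy, the two brackets are at most $\frac12\Psi(2(u-\hat u))$ and $\Psi'(\hat u)$. By Eq.(13), the whole expression has expectation $O(R\ell)$.

It remains to replace $\hat u$ by $u$ in the rounds $t>n$. We use the Rademacher bound for empirical risk minimization [16, Chapter 26]. For a $1$-Lipschitz loss of a linear prediction, $n$ i.i.d. inputs in $[-1,1]^d$ and an $l_1$-ball of radius $B$, the expected excess risk over the ball is at most $2B\sqrt{2\ln(2d)/n}$. Since $\hat u$ is independent of the later examples,

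$$\mathbb E\sum_{t>n}\big(f_t(\hat u)-f_t(u)\big)\le12T\sqrt{\frac{2\ln(2d)}n}=O(R\ell).$$

Adding the two bounds completes the proof. □
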